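# The Critical Self-Inhibition of Multilinear Neural Networks with Renewal-Timed Synaptic Feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the event trigger of an analytic neural network can be replaced by clocks that never look at the state. Each neuron has an independent stationary renewal clock with finite mean, and the cost function is multilinear. If neurons broadcast their outputs at their events, the answer depends on one number $d^*$: the infimum of those $c$ for which the inter-event time has a density $p$ with $e^{-ct}p(t)$ nonincreasing. When the self-inhibition $d$ exceeds $d^*$, the expected sum of all squared updates is at most a constant times the energy range, with a constant independent of size and coupling strength. When $d<d^*$, there are networks with bounded energy per neuron that, with high probability, oscillate for a time exponential in their size. This covers periodic sampling and every law with a positive dwell time, for all $d$. If each neuron instead samples and holds its incoming feedback, such oscillating networks exist for every law and every $d$. The oscillating examples use higher-order couplings, and the case $d=d^*$ is left open for broadcasting networks.

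## I. Introduction

We study the neural network
$$
\dot x=-d\,x-\nabla f(y)+\theta,\qquad y_i=g(\lambda x_i),\qquad g(r)=\frac1{1+e^{-r}},\tag{1}
$$
where $x\in\mathbb R^n$, $d>0$ is the self-inhibition, $\lambda>0$ is the gain, $\theta$ is a constant input and $f$ is analytic. We call $f$ *multilinear* if $\partial_i^2f\equiv0$ for all $i$, that is, if no neuron is connected to itself. This class contains the symmetric Hopfield networks with zero diagonal [3], [4], and is the one used for optimization over $\{0,1\}^n$ in [6]. System (1) has a decreasing energy [4], [5], and all its trajectories converge [7].

Zheng, Yi, Lu and Chen [1], [2] proposed to reduce the synaptic traffic of (1) by refreshing the feedback only at events. Their trigger depends on the states of all neurons, which must be monitored or predicted. The cheapest alternative is to give each neuron a clock that ignores the state. Delayed feedback can make a symmetric network oscillate [8], and the usual guarantees for asynchronous gradient methods tie the admissible staleness to the coupling strength [9]. We therefore ask:

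*Which sampling laws preserve the stability of (1), whatever the size of the network and the strength of its couplings?*

We treat multilinear $f$ and independent stationary renewal clocks with finite mean. Stability is measured by the expected sum of squared output changes between events. There are two places to put the hold.

* **At the sender.** Each neuron broadcasts its output at its own events. There is a critical self-inhibition $d^*$, equal to $\sup p'/p$ for a smooth positive density $p$. For $d>d^*$ all networks obey one bound (Theorem 1). For $d<d^*$ some networks oscillate for exponentially long (Theorem 2).
* **At the receiver**, as in the equations of [1]. Each neuron samples its incoming feedback at its own events. For every law and every $d$, some networks oscillate for exponentially long (Theorem 3).

The oscillating networks depend on $d$ and on the law. Their cost functions have degree bounded in $n$, but are not claimed to be quadratic.

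The closest earlier work concerns systems with renewal-timed jumps. Lyapunov conditions are given in [10], and [11] gives exact mean-square tests for a given linear system with one clock. Our criterion concerns a whole class of nonlinear networks and involves only $d$ and the law. Random revision times also give almost sure convergence of fictitious play with inertia [12].

Several ideas in the proofs have precedents. Bregman divergences appear in Lyapunov functions for accelerated flows [13], and Poisson clocks give exact Lyapunov computations in [14]. The balance of work done by a neuron follows the theory of counterclockwise systems [15], and our sign condition resembles that of Zames–Falb multipliers [16]. Widely separated force scales were used in [17] to obtain long transients. There the weights span a range exponential in $n$, whereas here the scales do not depend on $n$.

Section II formulates the problem. Sections III and IV treat the two holds, Section V gives examples, and Section VI concludes.

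**Notation.** $\partial_if$ is a partial derivative, $\operatorname{osc}f$ is the maximum minus the minimum of $f$ on $[0,1]^n$, and $|I|$ is the length of an interval $I$.

## II. Preliminaries and problem formulation

Replacing $x$ by $\lambda x$ and $f$ by $\lambda(f-\theta^\top y)$, we assume $\lambda=1$ and $\theta=0$. The energy is
$$
L(y)=f(y)+d\sum_{i=1}^n\varphi(y_i),\qquad \varphi(r)=r\ln r+(1-r)\ln(1-r).
$$
Here $\varphi'=g^{-1}$, $\varphi''\ge4$ and $-\ln2\le\varphi\le0$. Along (1), $\dot L\le-4\|\dot y\|^2$. The set of equilibria of (1) is denoted by $\mathcal E$.

The *sampling law* is the law of a random variable $\tau>0$ with mean $m<\infty$. Put
$$
h(t)=\mathbb P(\tau>t)/m,\qquad H(t)=\int_0^th(r)\,\mathrm dr\qquad(t\ge0),
$$
and $H(t)=0$ for $t<0$. The neurons carry independent stationary renewal processes on $\mathbb R$ with gaps distributed as $\tau$. The positive events of neuron $i$ are $t^i_1<t^i_2<\cdots$. We set $t_0^i=0$, so that all held values are correct initially.

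We use three standard facts about such a clock.

* At a fixed time, both the time since the last event and the time to the next event have density $h$.
* An interval $I$ contains $|I|/m$ events on average.
* The renewal measure $U=\sum_{k\ge1}\mathbb P(\tau_1+\dots+\tau_k\in\cdot\,)$ is uniformly bounded on unit intervals. If $I$ lies to the left of $J$, counting pairs of events gives
$$
\mathbb P(\text{events in both }I\text{ and }J)\le\frac1m\int_IU(J-t)\,\mathrm dt\le\frac{|J|}m\,U(J-I).\tag{2}
$$

The *sender-side model* is
$$
\dot x=-d\,x-\nabla f(s),\qquad s_i(t)=y_i(t^i_k)\ \text{ for }t\in[t_k^i,t^i_{k+1}),\tag{3}
$$
and the *receiver-side model* is
$$
\dot x_i=-d\,x_i-\partial_if\big(y(t^i_k)\big)\ \text{ for }t\in[t_k^i,t^i_{k+1}).\tag{4}
$$
In both, $y_i=g(x_i)$. Almost surely the events do not accumulate and no two neurons share a positive event. Solutions are global and bounded.

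**Definition 1.** The *critical self-inhibition* of the sampling law is
$$
d^*=\inf\big\{c\in\mathbb R:\ \tau\text{ has a density }p\text{ with }e^{-ct}p(t)\text{ nonincreasing on }(0,\infty)\big\},
$$
where $\inf\emptyset=+\infty$.

**Definition 2.** Let $\Delta_k^i=y_i(t^i_{k+1})-y_i(t^i_k)$. The *activity* of a network is
$$
\mathcal A=\frac1n\,\mathbb E\sum_{i=1}^n\sum_{k\ge0}|\Delta_k^i|^2 .
$$
For given $d$ and sampling law, a model is *uniformly stable* if there is $C$ such that $\mathcal A\le C(1+\operatorname{osc}f/n)$ for all $n$, all multilinear $f$ and all initial states.

For example, $\mathcal A/\varepsilon^2$ bounds the expected number of events per neuron, over all time, at which the output has changed by $\varepsilon$ or more.

**Definition 3.** For given $d$ and sampling law, a model *oscillates persistently* if there are $c,C>0$ with the following property. For every large even $n$ there are an initial state with $|x_i(0)|\le C$ and a multilinear polynomial $f$ of degree at most $C$, with $|f|\le Cn$ and $|\partial_i\partial_jf|\le C/n$ on $[0,1]^n$, such that:

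(a) with probability at least $1-e^{-cn}$, the mean output of the first $n/2$ neurons goes below $1/4$ and above $3/4$ in every subinterval of $[0,e^{cn}]$ of length $C$;

(b) $\mathcal A\ge e^{cn}$.

Persistent oscillation excludes uniform stability. It is caused by the sampling, since under (1) the same networks satisfy $n^{-1}\int_0^\infty\|\dot y\|^2\,\mathrm dt=O(1)$.

Our oscillators have two populations of $N=n/2$ neurons. For $y\in[0,1]^n$, let $\bar y\in[0,1]^2$ be the pair of population means.

**Lemma 1.** *Let $G$ be smooth on $[0,1]^2$ and let $\zeta>0$. For all large $N$ there is a multilinear polynomial $f$, satisfying the bounds in Definition 3 with $C=C(G,\zeta)$, such that $|\partial_jf(y)-\partial_\alpha G(\bar y)|\le\zeta$ for all $y\in[0,1]^n$ and every neuron $j$ of population $\alpha$.*

*Proof.* Take a polynomial $\tilde G$ whose gradient is within $\zeta/2$ of $\nabla G$. Put $f(y)=N\,\mathbb E\,\tilde G(\bar\xi)$, where the $\xi_j$ are independent Bernoulli variables with means $y_j$. Then $f$ is multilinear, of degree at most $\deg\tilde G$. Its first and mixed second derivatives are $N$ times expected first and second differences of $\tilde G$ with step $1/N$. Hence $\partial_i\partial_jf=O(1/N)$. Since $\mathbb E\|\bar\xi-\bar y\|\le N^{-1/2}$, also $\partial_jf=\partial_\alpha\tilde G(\bar y)+O(N^{-1/2})$. ∎

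**Lemma 2.** *For every $\zeta>0$ there is $c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$. In each population and for all intervals $I,J\subset[-e^{cN},e^{cN}]$, possibly equal, the fraction of clocks with events in both $I$ and $J$ is within $\zeta$ of the corresponding probability.*

*Proof.* Take a grid of mesh $\zeta m/8$. There are $O(e^{4cN})$ pairs of grid intervals. By Hoeffding's inequality, each pair has an error above $\zeta/2$ with probability at most $2e^{-\zeta^2N/2}$. For small $c$, a union bound handles all these pairs. An arbitrary pair lies between an inner and an outer grid pair that differ by at most four cells. The property is monotone in $I$ and $J$, and the two probabilities differ by at most $\zeta/2$. ∎

**Lemma 3.** *If $\sum_i\sum_{k:\,t^i_{k+1}\le T}|\Delta^i_k|\ge c_1nT$ with probability at least $1/2$, then $\mathcal A\ge c_1^2mT/4$.*

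*Proof.* The expected number of terms is $nT/m$. The Cauchy–Schwarz inequality gives $(c_1nT/2)^2\le(nT/m)\,n\mathcal A$. ∎

## III. Sender-side feedbacks and the critical self-inhibition

**Theorem 1.** *Let $f$ be analytic, and let $\kappa\ge0$ satisfy $\partial_i^2f\le\kappa$ on $[0,1]^n$ for all $i$. If $4(d-d^*)>\kappa$, then for every initial state model (3) satisfies*
$$
\mathcal A\le\frac{2}{4(d-d^*)-\kappa}\cdot\frac{L(y(0))-\min L}{n}.\tag{5}
$$
*In particular, (3) is uniformly stable when $d>d^*$.*

*Suppose in addition that $p(t)\ge c_0\mathbb P(\tau>t)$ almost everywhere for some $c_0>0$. Then $\operatorname{dist}(x(t),\mathcal E)\to0$ almost surely. If the equilibria are isolated, $x(t)$ converges almost surely to one of them.*

**Theorem 2.** *If $0<d<d^*$, then model (3) oscillates persistently.*

**Remark 1.** Theorem 1 places no condition on the couplings between different neurons. For multilinear $f$ it applies to every nonincreasing density, however large its mean.

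### A. Stability above the critical value

Let $B(s,y)=\varphi(s)-\varphi(y)-\varphi'(y)(s-y)$. Then $B(s,y)\ge2(y-s)^2$. Write $B_i=B(s_i,y_i)$.

**Proposition 1.** *At an event of neuron $i$ that changes $s_i$ by $\Delta$, the change of $L(s)$ is at most*
$$
-\dot B_i-d\,B_i+\kappa\Delta^2/2,
$$
*where $B_i$ and $\dot B_i$ are evaluated just before the event.*

*Proof.* Since $\varphi'(y_i)=x_i$, we have $\dot B_i=(y_i-s_i)\dot x_i$ between events. At the event, $f(s)$ changes by at most $\Delta\,\partial_if(s)+\kappa\Delta^2/2$, and $\varphi(y_i)-\varphi(s_i)=x_i\Delta-B_i$. Add these contributions and use $\partial_if(s)+d\,x_i=-\dot x_i$. ∎

A single broadcast may thus raise the energy. The next statement shows why broadcasts do not do so on average.

**Proposition 2.** *Let $q$ be a probability density on $(0,\infty)$ with $e^{-ct}q(t)$ nonincreasing. If $\beta\ge0$ is Lipschitz on $[0,T]$ and $\beta(0)=0$, then*
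$$
\int_0^Tq\,(\beta'+c\beta)\,\mathrm dt\ge0 .
$$

*Proof.* For $v>0$, the set where $e^{-ct}q(t)>v$ is empty or an interval starting at $0$. Let $r(v)$ be the length of its intersection with $[0,T]$. The integrand equals $(e^{-ct}q)(e^{ct}\beta)'$. By Fubini's theorem the integral is $\int_0^\infty e^{cr(v)}\beta(r(v))\,\mathrm dv\ge0$. ∎

*Proof of Theorem 1.* Choose $c>d^*$ with $4(d-c)>\kappa$. Then $p(t+r)\le e^{cr}p(t)$ for $t,r>0$. Integrating shows that $e^{-ct}h(t)$ is also nonincreasing.

Fix $i$, $k$ and $T$. Condition on the other clocks and on $t^i_0,\dots,t^i_k$. The gap $t^i_{k+1}-t^i_k$ then has density $p$, or $h$ if $k=0$. Let $\beta(r)$ be the value of $B_i$ at time $t_k^i+r$ in the network where neuron $i$ has no further events. This function is determined by the conditioning. It is nonnegative and Lipschitz, vanishes at $0$, and agrees with the true $B_i$ until $t^i_{k+1}$.

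Let $J_k^i$ be the jump of $L(s)$ at $t^i_{k+1}$. Apply Proposition 1, and then Proposition 2 on $[0,T-t_k^i]$. Since $B_i\ge2\Delta^2$, this gives
$$
\mathbb E\big[J^i_k\,;\,t^i_{k+1}\le T\big]\le-\frac{4(d-c)-\kappa}{2}\;\mathbb E\big[|\Delta_k^i|^2\,;\,t^i_{k+1}\le T\big].
$$
The jumps are bounded and their number up to time $T$ is integrable, so we may sum over $i$ and $k$. The left sides add up to $\mathbb EL(s(T))-L(y(0))$. Letting $T\to\infty$ and $c\downarrow d^*$ proves (5). For multilinear $f$, take $\kappa=0$ and use $\operatorname{osc}L\le\operatorname{osc}f+nd\ln2$.

Now let $p\ge c_0\mathbb P(\tau>\cdot\,)$. For $k\ge1$, the same conditioning gives
$$
\mathbb E\int_{t^i_k}^{t^i_{k+1}}|y_i-s_i|^2\,\mathrm dt\le c_0^{-1}\,\mathbb E|\Delta^i_k|^2 .
$$
Hence $y-s$ is almost surely square integrable. Each $|y_i-s_i|$ grows at a bounded rate and jumps only downward, so $y-s\to0$. Thus $x$ is a bounded solution of (1) with a vanishing perturbation.

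The limit set of such a solution is internally chain transitive for (1) [18, Theorem 5.7]. Such a set consists of equilibria whenever there is a strict Lyapunov function whose values on the compact set of equilibria have empty interior [18, Proposition 6.4]. This holds for $L$ by Sard's theorem. The limit set is connected, which gives the last assertion. ∎

### B. Oscillation below the critical value

Suppose a population has output $1$ during $[0,w]$ and output $0$ at all other times. The expected fraction of its neurons holding the value $1$ at time $t$ is
$$
\bar a(t)=H(t)-H(t-w).
$$
For $t\ge w$ this decreases to $0$. When $d<d^*$, the decay can carry the population up a potential without the opposing force switching it back on.

**Proposition 3.** *Let $d<d^*$. There are $w>0$ with $h(2w)>0$, numbers $0<a_-<a_+<H(w)$ and $\varepsilon_0>0$, and a smooth function $Q$ such that:*

(i) *$Q=1$ on $[0,a_-]$, while $Q\le-1$ and $Q'\ge0$ on $[a_+,1]$;*

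(ii) *if $|t'-w|\le\varepsilon_0$ and $a$ is continuous with $|a-\bar a|\le\varepsilon_0$ on $[t',t]$, then*
$$
\int_{t'}^te^{dr}Q'(a(r))\,\mathrm dr\ge0 .
$$

*Proof.* For $t>w$ put $v(t)=\mathbb P(t-w<\tau\le t)/m$. Then $\bar a'=-v$ at continuity points of $v$. As $w\to0$, the functions $mv/w$ converge to the law of $\tau$ as distributions on $(0,\infty)$.

Suppose that $e^{-dt}v(t)$ were nonincreasing on its continuity points for a sequence $w\to0$. Then $e^{-dt}\,\mathbb P(\tau\in\mathrm dt)$ would have a nonpositive distributional derivative. It would therefore be a nonincreasing function, giving $d^*\le d$. So we can fix $w$ with $h(2w)>0$ and continuity points $w<r_1<r_2$ with
$$
e^{-dr_1}v(r_1)<e^{-dr_2}v(r_2).\tag{6}
$$
In particular $v(r_2)>0$, so $0<\bar a(r_2)<\bar a(r_1)\le H(w)$. Choose $w<r_0<r_1<r_*<r_2<r_3$ with $\bar a(r_2)<\bar a(r_*)<\bar a(r_1)$.

Let $\vartheta$ be a smooth probability density supported in $[-1,1]$ with $\vartheta(0)>0$. Put $q_j(a)=\omega^{-1}\vartheta\big((a-\bar a(r_j))/\omega\big)$ and
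$$
I_1=\int_{r_0}^{r_*}e^{dr}q_1(\bar a(r))\,\mathrm dr,\qquad I_2=\int_{r_*}^{r_3}e^{dr}q_2(\bar a(r))\,\mathrm dr .
$$
Substitute $r=r_j+\omega u$ and let $\omega\to0$. Fatou's lemma gives $\liminf I_1\ge e^{dr_1}/v(r_1)$, read as $+\infty$ if $v(r_1)=0$. In $I_2$ the support in $u$ stays bounded, because $\bar a$ is monotone and $v(r_2)>0$. Hence $I_2\to e^{dr_2}/v(r_2)$.

By (6), we can fix a small $\omega$ and $k>1$ with $I_1>kI_2$. We may also arrange that $\operatorname{supp}q_2\subset[a_-,a_+]$, where
$$
\bar a(r_3)<a_-<a_+<\bar a(r_*)<\inf\operatorname{supp}q_1 .
$$
Define $Q(0)=1$ and $Q'=2(q_1-kq_2)/(k-1)$. Then (i) holds.

For small $\varepsilon_0$ we have $t'<r_0$, and $q_2(a(r))$ vanishes outside $[r_*,r_3]$. If $t\le r_*$, the integrand in (ii) is nonnegative. If $t>r_*$, the integral is at least $2(I_1-kI_2)/(k-1)-O(\varepsilon_0)>0$. ∎

We now spend the energy gained from $Q$ on a second population, which ends each pulse and permits the next one.

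Let $b=H(w/2)$ and let $\varepsilon>0$ be small. Take a smooth nondecreasing $\chi$ equal to $0$ on $[0,b]$ and to $1$ on $[b+\varepsilon,1]$. Take a smooth $\psi$ such that:

* $\psi(a)=1+a$ on $[0,b/4]$, and $1\le\psi\le2$ on $[0,b]$;
* $\psi'\le1$ everywhere, and $\psi'\le0$ on $[b/2,1]$;
* $\psi=-1/\varepsilon$ on $[b+\varepsilon,1]$.

Put $K=2+(1+\max|\psi'|)/(d\varepsilon)$ and $M=K+\max|\psi|+3$. For $0<\eta\le1$ define
$$
F_0=-\eta a+z\psi(a),\qquad F_1=MQ(a)+Ka+z(\eta-a),
$$
$$
F(a,z)=(1-\chi(z))F_0+\chi(z)F_1 .
$$
The choice of $M$ gives $F_0>F_1$ for $a\ge a_+$ and $F_0<F_1$ for $a\le a_-$. With $\chi=\chi(z)$, the force $u=-\nabla F$ is
$$
\begin{aligned}
u_1&=(1-\chi)\big(\eta-z\psi'(a)\big)+\chi\big(z-K-MQ'(a)\big),\\
u_2&=-(1-\chi)\psi(a)+\chi\,(a-\eta)+\chi'\,(F_0-F_1).
\end{aligned}\tag{7}
$$
Let $\gamma=b(1-e^{-dmb/2})/(8d)$. Choose $R\ge\gamma$ with $dR\ge1+\max\|\nabla F\|$ for all $\eta\le1$. Finally fix
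$$
\eta=\min\{\varepsilon,\ b/8,\ a_-,\ \gamma/R\}.
$$

Consider the system
$$
\dot X=-d\,X-\nabla F(\sigma)+e(t),\qquad \sigma(t)=(a,z)(t)=\int_0^\infty h(r)Y(t-r)\,\mathrm dr,\tag{8}
$$
where $Y$ is measurable with values in $[0,1]^2$ and has an arbitrary past. If $\|e\|\le1$, the bound $|X_\alpha|\le R$ is preserved. Define
$$
\mathcal U=\{a\le2\eta,\quad z\le b,\quad -R\le X_1,X_2\le-\gamma\}.
$$
Call a solution *ideal* if $e=0$ and, almost everywhere after the initial time, $Y_\alpha=1$ where $X_\alpha>0$ and $Y_\alpha=0$ where $X_\alpha<0$.

**Proposition 4.** *If $\varepsilon$ is small enough, there is $T_0$ such that every ideal solution starting in $\mathcal U$ does the following within time $T_0$. It passes through a state with $X_1>0$ and $a>b$. It then reaches a state with $a<\eta$, $z=b/2$ and $X_1,X_2\le-2\gamma$.*

*Proof.* Since $h$ is nonincreasing and at most $1/m$, the following facts hold.

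* Each $\sigma_\alpha$ is Lipschitz with constant $1/m$.
* Times before $t'$ contribute at most $\sigma_\alpha(t')$ to $\sigma_\alpha(t)$ for $t\ge t'$.
* If $Y_\alpha=0$ on $[t',t]$, then $\sigma_\alpha$ is nonincreasing there and $\sigma_\alpha(t)\le1-H(t-t')$. If $Y_\alpha=1$ there, then $\sigma_\alpha$ is nondecreasing.

Also, a nonzero $X_\alpha$ can reach $0$ only after $u_\alpha$ has taken the opposite sign. Below, the constants in $O(\varepsilon)$ do not depend on $\varepsilon$, and "bounded time" means bounded uniformly over $\mathcal U$. We use that $H'\ge h(2w)>0$ almost everywhere on $[0,2w]$.

*Step 1: waiting.* While both $X_\alpha$ are negative, we have $a\le2\eta$ and $z\le b$. So $u_1=\eta-z$ and $-2\le u_2\le-1$. Thus $X_2$ stays negative, $z$ decreases toward $0$, and $X_1$ reaches $0$ in bounded time. At that moment $z<\eta$, because $u_1$ has been positive and $z$ is nonincreasing.

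Since $u_1\le\eta$, the wait lasts at least $d^{-1}\ln(1+d\gamma/\eta)$. As $\eta\le\gamma/R$, at its end $X_2\ge-3/d$. Take this moment as time $0$.

*Step 2: the pulse.* While $X_2<0$, we have $u_1\ge\eta-z>0$. Hence $X_1>0$, and $a=H(t)+O(\varepsilon)$ is nondecreasing. The force $u_2=-\psi(a)\ge-2$ is negative as long as $a\le b$. Afterwards it is nondecreasing, and it equals $1/\varepsilon$ once $a\ge b+\varepsilon$. So $X_2$ first vanishes at a time $t_z=w/2+O(\varepsilon)$, with $u_2(t_z)>0$.

From $t_z$ until $z$ reaches $b$, we have $a\ge b$, $u_1\ge\eta$ and $u_2>0$. Both $X_\alpha$ are therefore positive, and $z=H(t-t_z)+O(\varepsilon)$. Thus $z$ reaches $b$ at a time $t_b=w+O(\varepsilon)$. At that time $X_1>0$ and $a=H(w)+O(\varepsilon)>b$.

*Step 3: ending the pulse.* We have $H(w)>\max\{b,a_+\}$, and $a$ is Lipschitz. So $a\ge\max\{b+\varepsilon,a_+\}$ for a period after $t_b$ whose length does not depend on $\varepsilon$. During this period $u_2>0$ by (7). Hence $z\ge b+\varepsilon$ from time $t_b+O(\varepsilon)$ on, and then $u_1\le1-K$.

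Since time $0$ we have had $u_1\le1+\max|\psi'|$, and so $X_1\le(1+\max|\psi'|)/d$. By the choice of $K$, there is a time $t_c=w+O(\varepsilon)$ with $X_1(t_c)<0<X_2(t_c)$ and $z(t_c)\ge b+\varepsilon$.

*Step 4: climbing.* After $t_c$, as long as $X_1<0<X_2$, the variable $z$ is nondecreasing and $\chi=1$. Moreover $a$ is nonincreasing and $a=\bar a+O(\varepsilon)$, because since time $0$ the output $Y_1$ has differed from $\mathbf 1_{[0,w]}$ only on a set of measure $O(\varepsilon)$. Since $u_1\le-MQ'(a)$, Proposition 3(ii) gives
$$
e^{dt}X_1(t)\le e^{dt_c}X_1(t_c)<0 .
$$
So $X_1$ cannot vanish. Meanwhile $u_2=a-\eta$, and $a$ decreases toward $0$. Therefore $X_2$ reaches $0$ in bounded time, and at that moment $a<\eta$.

*Step 5: return.* For $a<\eta$ and $z\ge b/2$, both forces in (7) are negative. So both $X_\alpha$ are now negative, $a$ stays below $\eta$, and $z$ falls to $b/2$ in bounded time. The fall from $b$ to $b/2$ lasts at least $mb/2$, and during it $u_1,u_2\le-b/4$. At its end $X_1,X_2\le-2\gamma$. ∎

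**Proposition 5.** *For all sufficiently large $\Lambda$ and small $\zeta_1>0$, the following holds. Every solution of (8) on $[0,T_0]$ with $Y_\alpha=g(\Lambda X_\alpha)$ and $\|e\|\le\zeta_1$ that starts in $\mathcal U$ passes through a state with $Y_1\ge0.9$ and $a\ge b$, and then returns to $\mathcal U$.*

*Proof.* Otherwise take counterexamples with $\Lambda\to\infty$ and $\zeta_1\to0$. Along a subsequence, $X$ converges uniformly and $Y$ converges weak-$*$ in $L^\infty((-\infty,T_0])$. Since $h$ is integrable and the functions $\sigma$ are uniformly Lipschitz, $\sigma$ converges uniformly on $[0,T_0]$. The limit is an ideal solution starting in $\mathcal U$. By Proposition 4, the late members of the subsequence have the asserted behavior, a contradiction. ∎

*Proof of Theorem 2.* Fix $\Lambda$ and $\zeta_1$ as in Proposition 5, with $g(-\Lambda\gamma)\le\eta$. For a small $\zeta$, take $f$ from Lemma 1 with $G=\Lambda F$, and let $x_j(0)=-\Lambda\gamma$ for all $j$. We work on the event of Lemma 2 and on the time interval $[0,e^{cN}]$.

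Along the solution of (3), define
$$
\dot X=-d\,X-\nabla F(\bar s),\qquad X(0)=(-\gamma,-\gamma),\qquad Y_\alpha=g(\Lambda X_\alpha).
$$
Extend $Y$ and $y$ to negative times by their initial values. Lemma 1 gives $|x_j-\Lambda X_\alpha|\le\zeta/d$ in population $\alpha$. So $s_j(t)$ is within $\zeta/d$ of $Y_\alpha(t-r_j)$, where $r_j$ is the time since the last event of clock $j$.

By Lemma 2, the empirical distribution function of the $r_j$ in each population is within $\zeta$ of $H$ on $[0,e^{cN}]$. The function $Y$ is bounded, with a Lipschitz constant independent of $\zeta$ and $N$. Hence $\bar s$ is uniformly as close as we please to the $\sigma$ of (8), once $\zeta$ is small and $N$ is large. In particular, $X$ solves (8) with $\|e\|\le\zeta_1$.

The solution starts in $\mathcal U$, so Proposition 5 applies repeatedly. Each loop lasts between $m(b-2\eta)$ and $T_0$. In each loop $Y_1$ goes from at most $1/8$ to at least $0.9$, which gives Definition 3(a). In each loop $\bar s_1$ also varies by at least $b/2$, so Lemma 3 gives (b) after decreasing $c$. ∎

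## IV. Receiver-side feedbacks

**Theorem 3.** *For every sampling law with finite mean and every $d>0$, model (4) oscillates persistently.*

In (4), a neuron does not feel an energy barrier until its next event. We build a potential with four thin barriers, each crossed by neurons that have not yet sampled it.

*Proof.* *Construction.* Choose $0<\delta\le m/10$ so small that $h(2\delta)\ge0.9/m$ and there are arbitrarily large $D$ with
$$
U([D-2\delta,D+2\delta])\le0.1.\tag{9}
$$
This is possible because $U$ is uniformly bounded on unit intervals. Put
$$
b=H(\delta),\qquad \ell=\delta/4,\qquad \varepsilon=\ell/(2m),\qquad K=e^{dD}-1 .
$$
Let $\chi$ be a smooth nondecreasing step from $0$ to $1$ on $[b,b+\varepsilon]$. With the quarter turn $\rho(a,z)=(z,1-a)$, define
$$
F=\sum_{k=0}^3F_*\circ\rho^k,\qquad F_*(a,z)=-\chi(a)\big(1-\chi(z)\big)(Ka+z).
$$
For large $D$ we have $\|\nabla F\|\le C_1K$, with $C_1$ independent of $D$. On the strip $z\le b$,
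$$
F=-\chi(a)(Ka+z)-\big(1-\chi(a)\big)\big(K(1-z)+a\big).
$$
So on this strip the force $u=-\nabla F$ satisfies
$$
-K\le u_2\le1,\qquad\text{and}\qquad u=(K,1)\ \text{ if }a\ge b+\varepsilon.\tag{10}
$$

Below, $o(1)$ refers to $D\to\infty$ along (9), and one large $D$ is fixed at the end. Put $\zeta=1/D$ and choose $\Lambda$ with $g(\Lambda\zeta-\zeta/d)\ge1-\zeta$. Take $f$ from Lemma 1 with $G=\Lambda F$, and work on the event of Lemma 2.

Write $\bar y=(a,z)$. For neuron $j$ of population $\alpha$ define
$$
\dot X_j=-d\,X_j+u_\alpha\big(\bar y(t^j_k)\big)\ \text{ on }[t^j_k,t^j_{k+1}).
$$
Start with $X_j(0)=K/d$ in population 1 and $X_j(0)=-K/d$ in population 2, and let $x_j(0)=\Lambda X_j(0)$. Then $|X_j|\le C_1K/d$ and $|x_j-\Lambda X_j|\le\zeta/d$. Call neuron $j$ *on* if $X_j\ge\zeta$ and *off* if $X_j\le-\zeta$. Its output is then at least $1-\zeta$ or at most $\zeta$, respectively.

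This description is invariant under $\rho$. The turn makes population 2 the first population, and makes population 1, with the signs of its states reversed, the second.

Call $t_0$ a *launch* if:

(L1) $u_2(\bar y(t))=-K$ on $[t_0-D/2,t_0]$;

(L2) at time $t_0+\ell$, a fraction at least $b+1.2\varepsilon$ of population 1 is on and holds a force of at least $1$.

We show that a launch is followed, after a time between $D$ and $D+2\delta$, by a launch in the turned coordinates. Shift time so that $t_0=0$. Lemma 2 is uniform over intervals, so it applies although $t_0$ is random.

*The delay.* Call a neuron of population 2 *regular* if it has events in both $[-D/2,-D/4]$ and $[\ell,D/4]$. All but a fraction $o(1)$ are regular. For a regular neuron, let $r$ be its first event after $0$ and $r'$ its first event in $[\ell,\infty)$. By (L1), it satisfies $d\,X_j=-K(1+o(1))$ on $[0,r]$. In particular $z(0)=o(1)$.

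Let $t_1$ be the first positive time at which $z=b$. On $[\ell,t_1]$, the neurons in (L2) keep $a>b+\varepsilon$. Indeed, while they do so, (10) shows that each new sample they take equals $K$, so they stay on. Thus
$$
u=(K,1)\quad\text{on }[\ell,t_1].\tag{11}
$$
Up to time $t_1$, a regular neuron therefore holds a force in $[-K,1]$ on $[r,r')$ and the force $1$ from $r'$ on. Since $K+1=e^{dD}$,
$$
\begin{aligned}
d\,X_j(t)&\le1-(1+o(1))\,e^{-d(t-r-D)}&&(r\le t\le t_1),\\
d\,X_j(t)&\ge1-(1+o(1))\,e^{-d(t-r'-D)}&&(r'\le t\le t_1).
\end{aligned}\tag{12}
$$
So there is $\omega=o(1)$ such that, up to time $t_1$, the neuron is off for $t\le D+r-\omega$ and on for $t\ge D+r'+\omega$. Lemma 2 now gives
$$
H(t-D-\ell)-o(1)\le z(t)\le H(t-D)+o(1)\qquad(0\le t\le t_1).
$$
Hence $r_1:=t_1-D$ lies in $[\delta-o(1),\ \delta+\ell+o(1)]$. By (11), condition (L1) holds at $t_1$ in the turned coordinates.

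*The crossing.* Consider two groups of regular neurons.

* The first consists of those that are not off at $t_1$. Their fraction is at least $b-o(1)$, and they have $r<r_1+\omega$.
* The second consists of those with $r\in[r_1+\omega,\ r_1+\ell-\omega]$. Their fraction is at least $0.9\ell/m-o(1)$, and they have $r'=r$.

The groups are disjoint, and all their members hold the force $1$ at $t_1$. A member with no event in $[t_1,t_1+\ell]$ keeps this force and is on at $t_1+\ell$. For the first group this follows from $X_j(t_1)>-\zeta$ and $\dot X_j=1-d\,X_j$. For the second it follows from the lower bound in (12), which remains valid until the next event.

Every member has an event in $(0,2\delta]$. By (2), (9) and Lemma 2, the members that also have an event in $[t_1,t_1+\ell]$ form a fraction at most $0.1\ell/m+o(1)$ of the population. The remaining members form a fraction at least
$$
b+0.8\ell/m-o(1)=b+1.6\varepsilon-o(1).
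$$
This proves (L2) at $t_1$ in the turned coordinates.

*The first launch.* Initially all neurons sample $u=(K,1)$, and they continue to do so until $z=b$. In population 2, $d\,X_j=1-e^{-d(t-D)}$, so this happens at a time $t_1=D+o(1)$. The neurons of population 2 with no event in $[t_1,t_1+\ell]$ are on at $t_1+\ell$, and their fraction is at least $1-\ell/m-o(1)\ge0.9$. So $t_1$ is a launch in the turned coordinates.

*Conclusion.* By induction, launches recur throughout $[0,e^{cN}/2]$. At each launch the current second population has mean output $o(1)$, and its regular neurons have an event in the following $D/4$ time units while they are off.

In any four consecutive launches, the original first population plays this role twice, once with each sign. Its mean output is therefore $o(1)$ at one launch and $1-o(1)$ at another, which gives Definition 3(a). In each such cycle, all but a fraction $o(1)$ of its neurons have one event with output at most $\zeta$ and another with output at least $1-\zeta$. Lemma 3 gives (b) after decreasing $c$. ∎

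**Remark 2.** Theorems 2 and 3 do not assert that the oscillation lasts forever. It does for periodic clocks with independent uniform phases: there the event of Lemma 2 extends to all times by periodicity.

## V. Examples

**Example 1.** The following values are read off Definition 1. The last column concerns multilinear networks under model (3).

| Sampling law | $d^*$ | Behavior |
|---|---|---|
| Exponential with rate $\nu$ | $-\nu$ | Uniformly stable for all $d>0$ |
| Uniform on $[0,T]$ | $0$ | Uniformly stable for all $d>0$ |
| Density proportional to $(1+kt)e^{-\nu t}$, $k>\nu$ | $k-\nu$ | Uniformly stable for $d>k-\nu$; oscillates persistently for $d<k-\nu$ |
| Gamma with shape above $1$, or lognormal | $+\infty$ | Oscillates persistently for all $d>0$ |
| Periodic, or any law with $\tau\ge\tau_0>0$ | $+\infty$ | Oscillates persistently for all $d>0$ |

For the last two rows, note that a nonnegative nonincreasing function that tends to $0$ at the origin vanishes identically. Thus a positive minimal inter-event time, usually sought as a safeguard, rules out uniform stability for these clocks.

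**Example 2.** Replacing $\tau$ by $\tau/r$ multiplies $d^*$ by $r$. If $0<d^*<\infty$, model (3) is uniformly stable for $r<d/d^*$ and oscillates persistently for $r>d/d^*$. For such laws, sampling faster destroys the guarantee over the class of all multilinear networks. The oscillating network depends on $r$.

## VI. Conclusion

For multilinear networks with independent stationary renewal clocks of finite mean, we have determined when stability survives sampling uniformly in size and coupling strength, apart from one borderline value. With the hold at the sender, it survives for $d>d^*$ and fails through exponentially long oscillations for $d<d^*$. With the hold at the receiver, it fails for every law and every $d$.

Three questions are not settled here: the sender-side case $d=d^*$, the threshold within the smaller class of pairwise Hopfield networks, and convergence to a single point in Theorem 1 when equilibria are not isolated.
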